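\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bp}{\mathbf P}
\newcommand{\bex}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bbr}{B^{\mathrm{br}}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Logarithmic Embeddings for Transitory Queues]{Strong Embeddings at the Optimal Logarithmic Rate for Light-Tailed Transitory Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a queue fed by $n$ customers who choose independently whether and when to arrive. For one server and service requirements with an exponential moment, Chakraborty and Honnappa coupled the workload and the queue length to reflected Gaussian processes with error $O(n^{1/4}\sqrt{\log n})$. Under the same moment condition we obtain the error $O(\log n)$, uniformly in time, in the arrival distribution and in the server speed. An overloaded example shows that in general no reflected Gaussian process achieves a smaller order. For the queue length the approximating process must be changed: under the best coupling, the earlier one has worst-case mean error of exact order $n^{1/4}$. Our queue length bound extends to $s$ servers with unequal, deterministic, time-varying speeds and a fixed finite set of service laws, with error $O(s+\log n)$. With only $r>2$ moments the error is $O(s+n^{1/r})$ in probability.
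\end{abstract}

\maketitle

\section{Introduction}

This paper determines how accurately the sample paths of a transitory queue can be approximated by reflected Gaussian processes. A transitory queue serves a finite pool of customers, such as the patients of a clinic on one day. In the $\mathrm{RS}(G,p)/G/1$ model of Chakraborty and Honnappa \cite{CH}, each of $n$ customers samples an arrival epoch from $G$ and shows up with probability $p$. One server of speed $c_n$ processes their iid service requirements. The system has no steady state, and it may pass repeatedly between underload and overload.

Assuming an exponential moment for the requirements, \cite[Theorems 2.8, 2.10, 2.11]{CH} give functional strong approximation theorems (FSATs) for the arrival, workload and queue length processes. The error is $O(n^{1/4}\sqrt{\log n})$, subject in the last case to growth conditions on $c_n$. The multi-server case, in particular with non-identical servers, is left open in \cite[Section 8]{CH}. Our contributions are as follows; an exponential moment is assumed unless we say otherwise.

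\begin{enumerate}
\item We reduce all three errors to $O(\log n)$, with exponential tail bounds whose constants do not depend on $G$, $p$ or $c_n$ (Corollary~\ref{cor:main}). For the arrivals and the workload we keep the approximating processes of \cite{CH}. For the queue length we use a new reflected Gaussian process.
\item We prove the queue length FSAT for $s$ servers with different deterministic time-varying speeds and a fixed finite set of service laws (Theorem~\ref{thm:Q}). The error is $O(s+\log n)$. If only $r>2$ moments are finite, it is $O(s+n^{1/r})$ in probability.
\item We show that the change of process is necessary. Under the best coupling, the queue length approximation of \cite{CH} has worst-case mean error of exact order $n^{1/4}$ (Theorem~\ref{thm:old}).
\item We show that, in a sufficiently overloaded single-server example, no Gaussian or reflected Gaussian process improves on the order $\log n$, whatever its mean and covariance (Theorem~\ref{thm:lower}).
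\end{enumerate}

\medskip\noindent\textbf{Commentary on the results.}
The exponent $1/4$ arises when a Brownian motion is read at a random clock and that clock is replaced by its fluid limit. The clocks differ by about $\sqrt n$, so the readings differ by about $n^{1/4}$. For the workload, the clock is the arrival process, which is independent of the service noise. The loss can then be avoided by constructing a different Brownian motion.

For the queue length, the clock is the busy time, which depends on the service noise itself. Here the fluid clock gives the wrong law. It slows down when the fluid queue empties, although the real queue may still hold about $\sqrt n$ customers. Our remedy is to use the busy time of a fluid queue with \emph{twice} the input. When that queue is empty, the real single-server queue holds only $O(\log n)$ customers. During its busy periods we run the service noise at full speed, and we charge the real server's idle time to fictitious services.

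\medskip\noindent\textbf{Relation with earlier transitory analyses.}
The case $p=1$ is the $\Delta_{(i)}/G/1$ queue. Its fluid and diffusion limits are derived in \cite{HJW}, and a critical scaling limit in \cite{BHL}. Recent work gives transform solutions for special finite-pool models \cite{BKM,MaRu}. To our knowledge, the rates in \cite{CH} are the best published pathwise rates for the general model.

\medskip\noindent\textbf{Relation to other FSATs.}
Strong approximations of time-homogeneous queues are surveyed in \cite{Gl}; see \cite{ZHW,Ho92} for several servers and for networks. The time-varying results of \cite{MM,MMR} rely on Poisson representations of Markovian queues, which general service laws do not provide.

We borrow several ideas. Our bound for the arrivals is an immediate consequence of the Koml\'os--Major--Tusn\'ady (KMT) theorem \cite{KMT}. Logarithmic rates are known for renewal processes \cite{CHS}, stopped sums \cite{CDH}, centred hybrids of empirical and partial sum processes \cite{Ho00}, and cumulative processes \cite{BS}. Our single-server workload bound is close to that body of work. It adapts to an empirical clock the Haar function construction that Merlev\`ede and Rio \cite[Lemma 2.4]{MR} used for a Poisson clock. Letting servers work while idle goes back to Borovkov \cite{Bo}, and selecting the real requirements from a list of potential ones goes back to Iglehart and Whitt \cite{IW}. The new ingredients are the doubled fluid clock, the localization of the coupling to its busy periods, the uniform control of the work in service, and the lower bounds.

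Section~\ref{sec:main} states the model and the results, and Section~\ref{sec:tools} collects classical tools. Sections~\ref{sec:time} and~\ref{sec:res} contain the two auxiliary estimates. The embeddings are proved in Sections~\ref{sec:W} and~\ref{sec:Q}, and their sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:end} concludes.

\section{Preliminaries and Main Results}\label{sec:main}

For a function $f$ we write $\|f\|$ for the supremum of $|f|$ over its whole domain, and
\[
f(u,t]=f(t)-f(u),\qquad \phi(f)(t)=f(t)-\inf_{u\le t}f(u)=\sup_{u\le t}f(u,t].
\]
The reflection map $\phi$ satisfies $\|\phi(f)-\phi(g)\|\le2\|f-g\|$.

\subsection{The queueing model}
Fix $n\ge2$. We omit $n$ from most of the notation.

\begin{assumption}\label{as:A}
The pairs $(T_i,\zeta_i)$, $1\le i\le n$, are iid with values in $(0,\infty)\times\{0,1\}$. The arrival process and its normalized mean are
\[
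A(t)=\sum_{i=1}^n\zeta_i\one_{\{T_i\le t\}},\qquad F(t)=\bp(T_1\le t,\ \zeta_1=1).
\]
\end{assumption}

\begin{remark}
The $\mathrm{RS}(G,p)$ traffic model has $F=pG$. We allow $F$ to have atoms and to vary arbitrarily with $n$. The dropout variable $\zeta_i$ may depend on $T_i$.
\end{remark}

\begin{assumption}\label{as:S}
There are $s$ servers, divided into $m$ pools. Server $j$ can perform $C_j(t)$ units of work in $[0,t]$. Each $C_j$ is deterministic, continuous and nondecreasing with $C_j(0)=0$, and $C=\sum_jC_j$ tends to infinity. A service begun in pool $k$ has a requirement with law $\nu_k$ on $[0,\infty)$, drawn independently of $A$ and of all earlier requirements. This law has mean $\mu_k>0$ and variance $\sigma_k^2$.

The system starts empty and is first-come-first-served, non-preemptive and non-idling. The choice among idle servers follows any fixed measurable rule based on $A$ and on the requirements of services already begun.
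\end{assumption}

A service of requirement $V$ begun by server $j$ at time $u$ ends at the first $t\ge u$ with $C_j(u,t]\ge V$. Simultaneous events are processed one at a time in a fixed order, with departures and the service starts they trigger ahead of arrivals. Processes are right-continuous. Let $Q(t)$ be the number of customers in the system, and put
\[
\gamma_k=\frac{\sigma_k}{\mu_k},\qquad \Gamma_k=\frac1{\mu_k}\sum_{j\text{ in pool }k}C_j,\qquad \Gamma=\sum_{k=1}^m\Gamma_k .
\]
Thus $\Gamma$ is the cumulative capacity measured in customers.

When $m=1$ we drop the index $k$. The requirements $V_1,V_2,\dots$, in order of arrival, are then iid and independent of $A$. We write $S(j)=V_1+\dots+V_j$ for their sums, $W=S\circ A$ for the offered load, and $Z(t)$ for the total unfinished work. If $s=1$, then $Z=\phi(W-C)$.

\begin{assumption}\label{as:M}
One of the following conditions holds.
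\begin{itemize}
\item[(E)] For some $\lambda>0$, $\int e^{\lambda y}\nu_k(dy)<\infty$ for all $k$.
\item[(P)] For a given $r>2$, $\int y^r\nu_k(dy)<\infty$ for all $k$.
\end{itemize}
\end{assumption}

These three assumptions are in force throughout. The letter $K$ denotes constants, at least $1$, that depend only on $(\nu_1,\dots,\nu_m)$ and, under (P), on $r$. They never depend on $n$, $s$, $F$, the $C_j$ or the assignment rule.

To treat (E) and (P) together, call a random variable $\Delta\ge0$ a \emph{remainder of scale} $M\ge1$ if, for all $x>0$,
\begin{equation}\label{eq:rem}
\bp(\Delta>x)\le
\begin{cases}
KM^Ke^{-x/K}&\text{under (E)},\\
KMx^{-r}&\text{under (P)}.
\end{cases}
\end{equation}
If no scale is mentioned, it is $n$. Under (E), being a remainder is equivalent to the KMT-type inequality
\[
\bp(\Delta>K\log n+x)\le Ke^{-x/K},\qquad x>0 .
\]
Under (P), a remainder is $O(n^{1/r})$ in probability. The first bound in \eqref{eq:rem} implies the second, with another $K$, since $\min(1,y)\le y^{1/K}$. Constants, constant multiples of remainders and sums of two remainders are remainders. Both $K$ and $\Delta$ may change from line to line.

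\subsection{Functional strong approximations}
To \emph{construct} random objects means to realize them on one probability space with their prescribed laws. For a standard Brownian bridge $\Bbr$, set
\[
h(u)=nu+\sqrt n\,\Bbr(u)\quad(0\le u\le1),\qquad H=h\circ F .
\]
The first theorem concerns the arrivals and the workload. It also approximates the queue length jointly with them, by a nonlinear functional of the same two Gaussian processes.

\begin{theorem}\label{thm:W}
Let $m=1$. One can construct the queue together with a Brownian bridge $\Bbr$ and a Brownian motion $B$, independent of each other, such that the following holds. Put
\[
w(u)=\mu h(u)+\sigma\sqrt n\,B(u),\qquad R=w\circ F .
\]
Then, for a remainder $\Delta$,
\[
\|A-H\|+\|W-R\|\le\Delta,\qquad \|Z-\phi(R-C)\|\le Ks+\Delta .
\]
Moreover, with $\upsilon(t)=\inf\{u\in[0,1]:w(u)\ge R(t)-\phi(R-C)(t)\}$,
\begin{equation}\label{eq:joint}
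\|Q-(H-h\circ\upsilon)\|\le Ks+\Delta .
\end{equation}
\end{theorem}

We now define the reflected Gaussian approximation of $Q$. For $\kappa\in\{1,2\}$ let
\[
\Theta_\kappa(t)=\inf_{u\le t}\{\kappa nF(u)+\Gamma(u,t]\},\qquad
q_\kappa=\phi(\kappa nF-\Gamma),\qquad
\ell_\kappa(t)=\sup_{u\le t}(\Gamma-\kappa nF)(u).
\]
These are the output, the content and the lost capacity of a fluid queue with input $\kappa nF$. We have $\Theta_\kappa=\Gamma-\ell_\kappa\le\kappa n$ and $0\le\Theta_\kappa(u,t]\le\Gamma(u,t]$. Let $\theta=d\Theta_2/d\Gamma\in[0,1]$ and
\[
v(t)=\sum_{k=1}^m\gamma_k^2\int_0^t\theta\,d\Gamma_k .
\]
For one pool, $v=\gamma^2\Theta_2$. The following is our main result.

\begin{theorem}\label{thm:Q}
One can construct the queue together with a Brownian bridge $\Bbr$ and a Brownian motion $B$, independent of each other, such that the Gaussian process
\[
X(t)=H(t)-\Gamma(t)+B(v(t))
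\]
satisfies, for a remainder $\Delta$,
\[
\|A-H\|\le\Delta,\qquad \|Q-\phi(X)\|\le Ks+\Delta .
\]
\end{theorem}

Realize these constructions for all $n$ on a product space. The Borel--Cantelli lemma then gives the following statement for the model of \cite{CH}.

\begin{corollary}\label{cor:main}
Consider the $\mathrm{RS}(G,p)/G/1$ queue with a fixed service law satisfying \textup{(E)}, so that $s=1$, $F=pG$ and $C(t)=c_nt$. Let $G$, $p$ and $c_n>0$ depend on $n$ in any way. In the respective constructions, each of
\[
\|A-H\|,\qquad\|W-R\|,\qquad\|Z-\phi(R-C)\|,\qquad\|Q-\phi(X)\|
\]
is $O(\log n)$ almost surely.
\end{corollary}

\begin{remark}\label{rem:compare}
The covariance of $H$ at $u\le t$ is $nF(u)(1-F(t))$. It follows that, for $F=pG$, the pair $(H,R)$ has the law of $(H_n,R_n)$ in \cite{CH} under Assumption 2.1 there. The process $X_n$ of \cite[Theorem 2.11]{CH} has the law of
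\[
X^\circ(t)=H(t)-\Gamma(t)+\gamma B^\circ(\Theta_1(t)),
\]
where $B^\circ$ is a Brownian motion independent of $\Bbr$. So our only modification is to replace $\Theta_1$ by $\Theta_2$. When $G$ varies with $n$, our processes use $G$ itself and not its limit.
\end{remark}

Both lower bounds concern the overloaded system
\begin{equation}\label{eq:ex}
s=1,\qquad F(t)=t\wedge1,\qquad C(t)=c\mu nt,\qquad 0<c<1\text{ fixed}.
\end{equation}

\begin{theorem}\label{thm:old}
Let $s=1$ and assume \textup{(E)}.
\begin{itemize}
\item[(i)] There is a coupling with $\bex\|Q-\phi(X^\circ)\|\le Kn^{1/4}$.
\item[(ii)] In the system \eqref{eq:ex} with $\sigma>0$, there is $\eta>0$ such that, for all large $n$ and every coupling,
\[
\bp\big(\|Q-\phi(X^\circ)\|>\eta n^{1/4}\big)\ge1/3 .
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose $\nu(\{0\})=0$. There are $c_0,\eta>0$, depending only on $\nu$, such that the following holds in the system \eqref{eq:ex} for $c\le c_0$ and all large $n$. If $Y$ is any Gaussian process with c\`adl\`ag paths, coupled to the queue in any way, then each of
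\[
\|A-Y\|,\qquad\|W-Y\|,\qquad\|Z-\phi(Y)\|,\qquad\|Q-\phi(Y)\|
\]
exceeds $\eta\log n$ with probability at least $1/4$.
\end{theorem}

\section{Classical Embeddings and Their Consequences}\label{sec:tools}

We use two published coupling theorems. We also use the standard gluing lemma: two couplings of Polish-valued random elements that share a marginal can be realized together.

\begin{theorem}[\cite{KMT,Sa}]\label{thm:sums}
Let $\xi_i$ be iid and centred with variance $\sigma^2$, and let $M\ge1$ be an integer. For a Brownian motion $\beta$ put $\delta=\max_{j\le M}|\xi_1+\dots+\xi_j-\sigma\beta(j)|$. If $\bex e^{\lambda|\xi_1|}<\infty$ for some $\lambda>0$, there is a construction with
\[
\bp(\delta>a\log M+x)\le ae^{-x/a},\qquad x>0,
\]
where $a$ depends only on the law of $\xi_1$. If $\bex|\xi_1|^r<\infty$ for some $r>2$, there is a construction with $\bex\delta^r\le a_rM\bex|\xi_1|^r$, where $a_r$ depends only on $r$.
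\end{theorem}

Let $U_1,\dots,U_n$ be iid uniform on $[0,1]$, and let $N(u)=\#\{i:U_i\le u\}$.

\begin{theorem}[\cite{KMT}]\label{thm:emp}
One can construct $N$ and $\Bbr$ so that, for an absolute constant $a$ and all $x>0$,
\[
\bp(\|N-h\|>a\log n+x)\le ae^{-x/a}.
\]
\end{theorem}

The next lemma says that an arbitrarily small linear term absorbs all fluctuations, up to a remainder.

\begin{lemma}\label{lem:inc}
Fix $\ep>0$, and let the constants depend also on $\ep$.
\begin{itemize}
\item[(a)] For a Brownian motion $\beta$ there is a remainder $\Delta$ of scale $M$ with $|\beta(t)-\beta(u)|\le\ep|t-u|+\Delta$ for all $u\in[0,M]$ and $t\ge0$.
\item[(b)] For a random walk $S$ with step law $\nu_k$ there is a remainder $\Delta$ with $|S(i,j]-\mu_k(j-i)|\le\ep(j-i)+\Delta$ for all $0\le i\le j\le n$.
\item[(c)] There is a remainder $\Delta$ such that $h(u,u']$ and $N(u,u']$ are at most $\frac32n(u'-u)+\Delta$ for all $0\le u\le u'\le1$.
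\end{itemize}
\end{lemma}

\begin{proof}
For an integer $i$ let $\Delta_i=\sup_{t\ge i}(|\beta(i,t]|-\ep(t-i))$. Then $\bp(\Delta_i>x)\le2e^{-2\ep x}$. In (a) we may assume $u\le t$. With $i=\lfloor u\rfloor$,
\[
|\beta(u,t]|\le\ep(t-u)+2\ep+2\Delta_i,
\]
and a union bound over $i\le M$ proves (a). Part (b) follows from (a) and Theorem~\ref{thm:sums}. For (c), write $\sqrt n\Bbr(u)=\beta(nu)-u\beta(n)$ and apply (a) with $\ep=1/4$ to both terms. This gives the bound for $h$, and Theorem~\ref{thm:emp} transfers it to $N$.
\end{proof}

We need the following form of the renewal approximation of Cs\"org\H o, Horv\'ath and Steinebach \cite{CHS}. The proof follows their idea of inverting a Brownian motion with drift.

\begin{lemma}\label{lem:inv}
Let $M\ge1$. One can construct an infinite random walk $S$ with step law $\nu_k$, a Brownian motion $B$ and a remainder $\Delta$ of scale $M$ such that
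\[
|j-y-\gamma_kB(y)|\le4\,|S(j)/\mu_k-y|+\Delta
\]
for all integers $j\ge0$ and all $y\in[0,M]$.
\end{lemma}

\begin{proof}
Rescale so that $\mu_k=1$, and write $\gamma=\gamma_k$. The case $\gamma=0$ is trivial. All remainders in this proof have scale $M$.

By Theorem~\ref{thm:sums} there is a process $z(t)=t+\gamma\beta(t)$ with $|S(j)-z(j)|\le\Delta$ for $j\le4M$. Let $\tau_i$ be the first time $z$ hits the integer $i$. The increments of $(\tau_i)$ are iid inverse Gaussian, with mean $1$, variance $\gamma^2$ and an exponential moment. A second use of Theorem~\ref{thm:sums}, with gluing, gives a Brownian motion $B$ with $|\tau_i-i-\gamma B(i)|\le\Delta$ for $i\le M$. By Lemma~\ref{lem:inc}(a),
\[
|\tau_{\lfloor y\rfloor}-y-\gamma B(y)|\le\Delta,\qquad |j-t|\le2|z(j)-z(t)|+\Delta
\]
for all $y\le M$, $j\le4M$ and $t\ge0$. Taking $t=\tau_{\lfloor y\rfloor}$ proves the claim for $j\le4M$.

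Choose $\lambda>0$ with $\bex e^{\lambda(1/2-S(1))}\le1$. The maximal inequality for nonnegative supermartingales gives $\bp(\sup_j(j/2-S(j))>x)\le e^{-\lambda x}$. For $j>4M\ge4y$ we therefore have
\[
j\le2S(j)+\Delta\le2|S(j)-y|+j/2+\Delta,
\]
so $j\le4|S(j)-y|+\Delta$. Finally $\gamma|B(y)|\le y+\Delta$ by Lemma~\ref{lem:inc}(a), whence $|j-y-\gamma B(y)|\le j+\Delta$.
\end{proof}

\section{Removing the Time Change from Brownian Motion}\label{sec:time}

Here we replace a Brownian motion read at the clock $N$ by a new one read at the deterministic clock. As in \cite[Lemma 2.4]{MR}, the two share their normalized Haar coefficients. The new motion must be independent of the arrival sample, since otherwise $R$ need not be Gaussian.

\begin{proposition}\label{prop:time}
Let $\beta$ be a Brownian motion independent of $(N,\Bbr)$. On an extension of the probability space there is a Brownian motion $B$ on $[0,1]$, independent of $(N,\Bbr)$, such that $\|\beta\circ N-\sqrt nB\|$ is a remainder.
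\end{proposition}

\begin{proof}
\emph{Step 1: Construction.} Put $\Xi=\beta\circ N$. For a dyadic interval $I\subset(0,1]$, let $I'$ and $I''$ be its left and right halves, let $f_I$ be the increment of $f$ over $I$, and let $n_I=n|I|$. With $a=N_{I'}$ and $b=N_{I''}$ define
\[
\xi_I=\frac{b\,\Xi_{I'}-a\,\Xi_{I''}}{\sqrt{ab(a+b)}}
\]
if $ab>0$. Otherwise let $\xi_I$ be a fresh standard normal variable.

Condition on $(N,\Bbr)$. Each $\xi_I$ with $ab>0$ is the Wiener integral of a function of norm one and integral zero. That function is constant on the supports of the functions belonging to subintervals of $I$. Hence $\beta(n)/\sqrt n$ and all the $\xi_I$ are conditionally iid standard normal. The L\'evy--Ciesielski construction gives a Brownian motion $B$, independent of $(N,\Bbr)$, with
\[
B(1)=\beta(n)/\sqrt n,\qquad B_{I'}-B_{I''}=\sqrt{|I|}\,\xi_I .
\]
Let $E=\Xi-\sqrt nB$ and $e_I=E_{I'}-E_{I''}$. When $ab>0$, direct computation gives
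\begin{equation}\label{eq:eI}
e_I=\frac{a-b}{a+b}\,\Xi_I+\Big(2\sqrt{\tfrac{ab}{a+b}}-\sqrt{n_I}\Big)\xi_I .
\end{equation}
We have $E(0)=E(1)=0$. At the midpoint of $I$, the value of $E$ is $e_I/2$ plus the average of its endpoint values. So for each $u\in2^{-d}\mathbb Z\cap[0,1]$ there is a chain $I_0\supset\dots\supset I_{d-1}$, with $|I_j|=2^{-j}$, such that
\begin{equation}\label{eq:chain}
|E(u)|\le\tfrac12\sum_{j<d}|e_{I_j}| .
\end{equation}

\emph{Step 2: Bounds along a chain.} Fix $x\ge1$, and let $d\ge0$ be minimal with $n2^{-d}\le x$. Then $2^d\le2n$, and intervals of levels $1,\dots,d$ have $n_I>x/2$. Let $\mathcal G$ be the event that $n_I/2\le N_I\le2n_I$ at all levels up to $d$. Binomial Chernoff bounds give $\bp(\mathcal G^c)\le Kne^{-x/K}$.

Put $z_I=(N_I-n_I)/\sqrt{n_I}$ and $\eta_I=\Xi_I/\sqrt{n_I}$. The function $2\sqrt{ab/(a+b)}$ equals $\sqrt{n_I}$ at $a=b=n_I/2$, and its gradient is bounded by $K/\sqrt{n_I}$ on $[n_I/4,n_I]^2$. Thus on $\mathcal G$, at levels below $d$, equation \eqref{eq:eI} gives
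\begin{equation}\label{eq:prod}
|e_I|\le K(|z_{I'}|+|z_{I''}|)(|\eta_I|+|\xi_I|).
\end{equation}

Suppose $d\ge1$ and fix a chain. Let $\mathbf z\in\mathbb R^{2d}$ have entries $z_{I_j'},z_{I_j''}$, and let $\boldsymbol\eta,\boldsymbol\xi\in\mathbb R^d$ have entries $\eta_{I_j}$ and $\xi_{I_j}$. The intervals indexing $\mathbf z$ number two per level. The functions $\one_I/\sqrt{|I|}$ at levels $j,j'$ have inner product at most $2^{-|j-j'|/2}$. Their Gram matrix therefore has row sums, and hence norm, at most $12$.

For a unit vector $\alpha$, put $g=\sum_I\alpha_I\one_I/\sqrt{n_I}$. Then
\[
\alpha\cdot\mathbf z=\sum_{i=1}^n\big(g(U_i)-\bex g(U_i)\big),\qquad n\bex g(U_1)^2\le12,\qquad\|g\|\le K/\sqrt x .
\]
Bernstein's inequality yields $\bp(\alpha\cdot\mathbf z>\sqrt x/2)\le e^{-x/K}$. The unit sphere of $\mathbb R^{2d}$ has a $1/2$-net of at most $5^{2d}\le(2n)^5$ points. The Euclidean norm $|\mathbf z|$ is at most twice the maximum of $\alpha\cdot\mathbf z$ over this net. Hence
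\[
\bp(|\mathbf z|^2>x)\le(2n)^5e^{-x/K}.
\]

Given $N$, the vectors $\boldsymbol\xi$ and $\boldsymbol\eta$ are centred Gaussian. The first is standard. On $\mathcal G$, the second has covariances $N_{I_{j'}}/\sqrt{n_{I_j}n_{I_{j'}}}\le2\cdot2^{-(j'-j)/2}$ for $j\le j'$, so its covariance matrix has norm at most $12$. The same net argument bounds $\bp(|\boldsymbol\xi|^2>x)$ and $\bp(|\boldsymbol\eta|^2>x,\ \mathcal G)$ by $(2n)^5e^{-x/K}$.

\emph{Step 3: Conclusion.} Take a union bound over the at most $2n$ chains, and use \eqref{eq:chain}, \eqref{eq:prod} and the Cauchy--Schwarz inequality. Outside an event of probability $Kn^6e^{-x/K}$, the event $\mathcal G$ holds and $|E|\le Kx$ on $2^{-d}\mathbb Z\cap[0,1]$. Between neighbouring grid points, $N$ increases by at most $2x$ and $nu$ by at most $x$. Apply Lemma~\ref{lem:inc}(a) to $\beta$ and to $\sqrt nB(\cdot/n)$. It gives $\|E\|\le Kx+\Delta$ outside the same event, with a remainder $\Delta$ that does not depend on $x$. Since $x\ge1$ was arbitrary, $\|E\|$ is a remainder.
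\end{proof}

\section{Control of the Work in Service}\label{sec:res}

Let $\rho_k(t)$ be the unfinished work of the customers in service in pool $k$, and let $\rho=\sum_k\rho_k$. Bounding each server separately would give the order $s\log n$ under (E). The next result replaces this product by a sum, although the servers are dependent.

\begin{proposition}\label{prop:res}
There is a remainder $\Delta$ with $\|\rho\|\le Ks+\Delta$.
\end{proposition}

\begin{proof}
\emph{Step 1: A fixed time.} Condition on $A$, and let $t$ be a time determined by $A$. Let $\hat V_j$ be the full requirement of the service in progress at server $j$ at time $t$, with $\hat V_j=0$ if the server is idle. We claim that for bounded measurable $f\ge0$ with $f(0)=0$,
\begin{equation}\label{eq:f}
\bex\Big[\prod_{j=1}^s\big(1+f(\hat V_j)\big)\Bigm|A\Big]\le\exp\Big(Ks\max_k\int(1+y)f(y)\,\nu_k(dy)\Big).
\end{equation}
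For $V$ with law $\nu_k$ and $d\ge0$, define
\[
\chi_k(d)=\bex[f(V);V>d],\qquad a_k=\frac1{\bex(V\wedge1)},\qquad g_k(d)=a_k\Big(\chi_k(0)+\int_0^d\chi_k(y)\,dy\Big).
\]
The function $g_k$ is nondecreasing and at most $a_k\bex[(1+V)f(V)]$. Since $\chi_k$ is nonincreasing, $g_k(d)\ge a_k\chi_k(d)$, and $g_k(d)-g_k(d-V)\ge a_kV\chi_k(d)$ when $V\le d$. Taking expectations gives
\begin{equation}\label{eq:super}
\bex[g_k(d-V);V\le d]+\chi_k(d)\le g_k(d).
\end{equation}

Give server $j$, in pool $k$, the initial weight $1+g_k(C_j(t))$. Reveal in order the services begun in $[0,t]$. When server $j$ begins one at time $u$ with requirement $V$, put $d=C_j(u,t]$. Replace its weight by $1+g_k(d-V)$ if $V\le d$, and by $1+f(V)$ otherwise.

The server and the time $u$ are known before $V$ is revealed. Any previous service of that server has ended by time $u$, so the old weight is $1+g_k(d')$ for some $d'\ge d$. By \eqref{eq:super}, the product of the weights is a supermartingale. After at most $n$ steps it dominates the product in \eqref{eq:f}. This proves the claim.

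\emph{Step 2: All times.} Let $x\ge3$, and let $\mathcal E$ be the event that no requirement exceeds $x$. Then $\bp(\mathcal E^c)\le n\max_k\nu_k((x,\infty))$, which obeys \eqref{eq:rem} with $M=n$.

For each arrival epoch $T$ and each integer $1\le i\le nx+1$, mark the first time at which $C$ equals $C(T)+i$. There are at most $2n^2x$ marked times, all determined by $A$. Suppose a customer arrives at $T$ and begins service at $u$. All servers are busy in between, so $C(T,u]\le nx$ on $\mathcal E$. Some marked $t\ge u$ then has $C(u,t]\le1$, and so $\rho(u)\le\rho(t)+1$. As $\rho$ increases only when a service begins, on $\mathcal E$ we get
\[
\|\rho\|\le1+\max_{t\text{ marked}}\rho(t).
\]

Apply \eqref{eq:f} with $f(y)=(e^{\lambda y}-1)\one_{\{y\le x\}}\le\lambda ye^{\lambda y}\one_{\{y\le x\}}$. Under (E), let $\lambda$ be a small constant. Under (P), let $\lambda=(r-2)x^{-1}\log x$. Then $e^{\lambda y}\le(y\vee e)^{r-2}$ for $y\le x$, because $y^{-1}\log y$ decreases on $[e,\infty)$. In both cases the right side of \eqref{eq:f} is at most $e^{K\lambda s}$. On $\mathcal E$, the product on the left is at least $e^{\lambda\rho(t)}$. Markov's inequality gives, for $b>0$,
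\[
\bp(\|\rho\|>1+Ks+bx,\ \mathcal E)\le2n^2x\,e^{-\lambda bx}.
\]
Under (E), take $b=1$. Under (P), take $b=(2r+1)/(r-2)$. The bound becomes $2(nx^{-r})^2$, which is at most $2nx^{-r}$ in the only relevant range $x^r\ge n$.
\end{proof}

\section{Strong Embeddings for the Arrival and Workload Processes}\label{sec:W}

From now on we take $(N,\Bbr)$ from Theorem~\ref{thm:emp} and set $A=N\circ F$. This process has the law prescribed in Assumption~\ref{as:A}, and
\begin{equation}\label{eq:A}
\|A-H\|\le\|N-h\|\le\Delta .
\end{equation}
Let $J_k(t)$ count the services begun in pool $k$ by time $t$, and let $J=\sum_kJ_k$. The number of waiting customers is $L=A-J$. We have $0\le Q-L\le s$, and all servers are busy when $L>0$.

\begin{proof}[Proof of Theorem~\ref{thm:W}]
Independently of $(N,\Bbr)$, use Theorem~\ref{thm:sums} to construct $S$ and $\beta$ with $|S(j)-\mu j-\sigma\beta(j)|\le\Delta$ for $j\le n$. Take $B$ from Proposition~\ref{prop:time}. Together with \eqref{eq:A} this gives
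\begin{equation}\label{eq:SN}
\|S\circ N-w\|\le\Delta,
\end{equation}
and in particular $\|W-R\|\le\Delta$.

Next we show that
\begin{equation}\label{eq:Z}
\phi(W-C)\le Z\le\phi(W-C)+\|\rho\| .
\end{equation}
The first inequality holds because at most $C(u,t]$ units of work are done in $(u,t]$. For the second, let $u=\sup\{t'\le t:L(t')=0\}$. If $t'\le u$ and $L(t')=0$, then $Z(t')=\rho(t')$. All servers are busy on $(u,t]$, so
\[
Z(t)\le\|\rho\|+W(t',t]-C(u,t]\le\|\rho\|+\phi(W-C)(t)+C(t',u].
\]
Letting $t'$ tend to $u$ proves \eqref{eq:Z}. Proposition~\ref{prop:res} and the Lipschitz property of $\phi$ now give $\|Z-\phi(R-C)\|\le Ks+\Delta$.

It remains to prove \eqref{eq:joint}. The function $w$ is continuous, $w(0)=0$, and $w(F(t))=R(t)\ge R(t)-\phi(R-C)(t)$. Hence $\upsilon$ is well defined and $w\circ\upsilon=(R-\phi(R-C))^+$. On the other hand, the total requirement of the services begun is $S\circ J=W-Z+\rho\ge0$. The bounds already proved, with \eqref{eq:SN}, give
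\[
\|S\circ J-S\circ N\circ\upsilon\|\le Ks+\Delta .
\]
By Lemma~\ref{lem:inc}(b), $|j-i|\le2|S(j)-S(i)|/\mu+\Delta$ for $i,j\le n$. Therefore $\|J-h\circ\upsilon\|\le Ks+\Delta$. Since $0\le Q-(A-J)\le s$, \eqref{eq:joint} follows.
\end{proof}

\section{A Strong Embedding for the Queue Length}\label{sec:Q}

We first remove the atoms of $F$.

\begin{lemma}\label{lem:cont}
It suffices to prove Theorems~\ref{thm:Q} and~\ref{thm:old}\textup{(i)} for continuous $F$, with arrivals constructed as in \eqref{eq:A}.
\end{lemma}

\begin{proof}
We stretch each atom into an interval on which the servers are frozen. Put
\[
\tau(t)=t+F(t),\quad\iota(y)=\inf\{t:\tau(t)\ge y\},\quad\tilde F(y)=y-\iota(y),\quad\tilde C_j=C_j\circ\iota .
\]
The function $\iota$ is nondecreasing and $1$-Lipschitz. So $\tilde F$ is continuous and nondecreasing, and $\tilde F\circ\tau=F$. Let the queue with arrivals $N\circ\tilde F$ and capacities $\tilde C_j$ make the same assignments as the original one. By our convention on simultaneous events, $\tilde Q\circ\tau=Q$.

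The definitions give $\tilde\Theta_\kappa=\Theta_\kappa\circ\iota$ and $\tilde v=v\circ\iota$, so $\tilde X\circ\tau=X$. On an inserted interval $[\tau(t-),\tau(t)]$, only the term $h\circ\tilde F$ of $\tilde X$ moves. Since $N$ is nondecreasing, $\tilde X\ge X(t-)-2\|N-h\|$ there. Hence $\|\phi(\tilde X)\circ\tau-\phi(X)\|\le2\|N-h\|$, which is a remainder. The same argument applies to $X^\circ$.
\end{proof}

Assume for the rest of this section that $F$ is continuous. Almost surely, customers then arrive one at a time. Let $I_k(t)$ be the capacity, in units of work, that pool $k$ has lost through idleness by time $t$. Conservation of work shows that the services begun in pool $k$ during $(u,t]$ have total requirement
\begin{equation}\label{eq:bal}
\mu_k\Gamma_k(u,t]-I_k(u,t]+\rho_k(t)-\rho_k(u).
\end{equation}
The next lemma shows that the doubled fluid queue dominates both the queue and its approximation. This is where the factor $2$ is used.

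\begin{lemma}\label{lem:env}
There is a remainder $\Delta$ such that, for all $t$,
\[
L(t)\le q_2(t)+Ks+\Delta,\qquad\phi(X)(t)\le q_2(t)+\Delta .
\]
\end{lemma}

\begin{proof}
Let $u=\sup\{t'\le t:L(t')=0\}$. Then $L(u)\le1$ and $I_k(u,t]=0$ for every $k$. The successive requirements in pool $k$, completed by independent copies to a sequence of length $n$, are iid. By \eqref{eq:bal} and Lemma~\ref{lem:inc}(b),
\[
\mu_k\Gamma_k(u,t]-\|\rho\|\le\tfrac43\mu_kJ_k(u,t]+\Delta .
\]
Divide by $\mu_k$, sum over $k$, and use Lemma~\ref{lem:inc}(c) and Proposition~\ref{prop:res}. This gives
\[
L(t)\le\tfrac32nF(u,t]-\tfrac34\Gamma(u,t]+Ks+\Delta\le\tfrac34q_2(t)+Ks+\Delta .
\]
For the second bound, note that $v\le Kn$ and $v(u,t]\le K\Gamma(u,t]$. By Lemma~\ref{lem:inc}(a), $|B(v(t))-B(v(u))|\le\frac14\Gamma(u,t]+\Delta$ for all $u\le t$. With Lemma~\ref{lem:inc}(c),
\[
X(u,t]\le\tfrac32nF(u,t]-\tfrac34\Gamma(u,t]+\Delta\le\tfrac34q_2(t)+\Delta .\qedhere
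\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
\emph{Step 1: Windows.} Let $\omega=(a,b)$ be a component of the open set $\{q_2>0\}$. It is bounded because $\Gamma\to\infty$. We have $q_2(a)=q_2(b)=0$, and $\ell_2$ is constant on $[a,b]$. Thus $\theta=1$ on $\omega$, almost everywhere for $d\Gamma$, and
\[
M_\omega:=\Gamma(a,b]=2nF(a,b]\ge\sup_\omega q_2 .
\]
Call $\omega$ a \emph{window} if $M_\omega\ge1$. The windows are deterministic, $\sum_\omega M_\omega\le2n$, and $q_2<1$ outside their union. By Lemma~\ref{lem:env}, in any coupling,
\begin{equation}\label{eq:out}
L(t)+\phi(X)(t)\le Ks+\Delta\qquad\text{for all $t$ outside the windows}.
\end{equation}
This includes the endpoints of the windows.

\emph{Step 2: Construction of the queue.} For each window $\omega$ and pool $k$, apply Lemma~\ref{lem:inv} with $M=M_\omega$. It supplies a list of iid entries with law $\nu_k$, namely the steps of the walk, and a Brownian motion $B_{k,\omega}$. Take also one spare iid list for each pool. Make all these constructions independent of each other and of $(N,\Bbr)$.

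Run the queue chronologically, reading each list in order, by the following rules.
\begin{itemize}
\item A service that begins in pool $k$ at a time in $(a,b]$, for a window $\omega=(a,b)$, takes as its requirement the next unread entry of list $(k,\omega)$. All other services read from the spare lists.
\item At each $t\in[a,b]$, as long as the entries discarded so far from list $(k,\omega)$ total at most $I_k(a,t]$, the next unread entry of that list is read and \emph{discarded}. Discards precede service starts at the same instant.
\end{itemize}
The discarded entries are the fictitious services. At each reading, the list and the use of the entry are determined by $A$ and the entries already read. Given that information, an entry read in pool $k$ has law $\nu_k$. So the queue has the law required by Assumption~\ref{as:S}.

For the same reason, the entries discarded from list $(k,\omega)$ form the beginning of an iid sequence. Their number is at most the number of steps this sequence needs for its sum to exceed $\mu_kM_\omega$, which has mean at most $KM_\omega$. Let $o_{k,\omega}$ be the largest discarded entry. Each decision to discard precedes the reading, so
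\[
\bp(o_{k,\omega}>x)\le KM_\omega\,\nu_k((x,\infty)).
\]
Hence $o_{k,\omega}$ is a remainder of scale $M_\omega$.

\emph{Step 3: Construction of $B$.} On a window, $v(a,t]=\sum_k\gamma_k^2\Gamma_k(a,t]$. We may therefore define Brownian increments on $[v(a),v(b)]$ by
\begin{equation}\label{eq:B}
B(v(t))-B(v(a))=-\sum_k\gamma_kB_{k,\omega}\big(\Gamma_k(a,t]\big),\qquad t\in[a,b].
\end{equation}
Indeed, the right side is a continuous centred Gaussian process with independent increments and variance $v(a,t]$. The intervals $[v(a),v(b)]$ are deterministic and have disjoint interiors. Outside them, give $B$ the increments of a further independent Brownian motion. Then $B$ is a Brownian motion independent of $(N,\Bbr)$.

\emph{Step 4: An approximate reflection equation.} Fix a window and $t\in[a,b]$. Let $D_k(t)$ count the entries discarded from list $(k,\omega)$ by time $t$, and let $D=\sum_kD_k$. These entries total between $I_k(a,t]$ and $I_k(a,t]+o_{k,\omega}$. In all, the first $J_k(a,t]+D_k(t)$ entries of the list have been read. By \eqref{eq:bal}, their sum differs from $\mu_k\Gamma_k(a,t]$ by at most $\|\rho\|+o_{k,\omega}$. Lemma~\ref{lem:inv} holds simultaneously for all $j$, so with $y=\Gamma_k(a,t]$ it gives
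\[
\big|J_k(a,t]+D_k(t)-y-\gamma_kB_{k,\omega}(y)\big|\le K\|\rho\|+\Delta_{k,\omega},
\]
where $\Delta_{k,\omega}$ is a remainder of scale $M_\omega$.

Since $\sum_\omega M_\omega\le2n$ and $\sum_\omega M_\omega^K\le(2n)^K$, a union bound shows that $\max_{k,\omega}\Delta_{k,\omega}$ is a remainder of scale $n$. Sum over $k$ and use $L=A-J$, \eqref{eq:A}, \eqref{eq:B} and Proposition~\ref{prop:res}. Taking the difference between two times, we obtain
\begin{equation}\label{eq:sk}
\big|L(u,t]-X(u,t]-D(u,t]\big|\le\delta:=Ks+\Delta,\qquad a\le u\le t\le b,
\end{equation}
simultaneously in all windows.

\emph{Step 5: Comparison.} Since $D$ is nondecreasing and $L\ge0$, \eqref{eq:sk} gives $X(u,t]\le L(t)+\delta$ for $u\in[a,t]$. Hence
\[
\phi(X)(t)\le\phi(X)(a)+L(t)+\delta .
\]
Conversely, let $u=\sup\{t'\in[a,t]:L(t')=0\}$, with $u=a$ if this set is empty. Then $L(u)\le L(a)+1$. No server is idle on $(u,t]$, so $D(u,t]=0$. By \eqref{eq:sk},
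\[
L(t)\le L(a)+1+\phi(X)(t)+\delta .
\]
Apply \eqref{eq:out} at $a$ and at all times outside the windows. We get $\|L-\phi(X)\|\le Ks+\Delta$, and the theorem follows because $0\le Q-L\le s$.
\end{proof}

\section{Sharpness of the Embeddings}\label{sec:sharp}

\subsection{The fluid busy-time clock}
For the upper bound we compare $X^\circ$ with $X$. They differ by noise that runs only while the original fluid queue is idle.

\begin{proof}[Proof of Theorem~\ref{thm:old}\textup{(i)}]
By Lemma~\ref{lem:cont}, assume $F$ is continuous. We have $q_1\le q_2$ and
\[
\ell_\kappa(u,t]=\sup_{u\le t'\le t}\big(\Gamma(u,t']-\kappa nF(u,t']-q_\kappa(u)\big)^+ .
\]
So $0\le\ell_2(u,t]\le\ell_1(u,t]$. Writing $\ell=\ell_1$, it follows that $\Theta_2-\Theta_1=\ell_1-\ell_2=\psi\circ\ell$ for a nondecreasing $1$-Lipschitz function $\psi$ with values in $[0,2n]$. By gluing, we can realize the process of Theorem~\ref{thm:Q} as
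\[
X=X^\circ+b\circ\ell,\qquad X^\circ=q_1-\ell+g,
\]
where
\[
g=\sqrt n\,\Bbr\circ F+\gamma B^\circ\circ\Theta_1,\qquad b=\gamma B'\circ\psi,
\]
and $B'$ is a Brownian motion independent of $(\Bbr,B^\circ)$. By Lemma~\ref{lem:inc}(a), there is a remainder $\Delta_0$ with $|b(y')-b(y)|\le|y'-y|/2+\Delta_0$ for all $y,y'$. It suffices to show that $\bex\|\phi(X)-\phi(X^\circ)\|\le Kn^{1/4}$.

Fix $t$. For some $u$ that minimizes either $X$ or $X^\circ$ on $[0,t]$,
\[
|\phi(X)(t)-\phi(X^\circ)(t)|\le|b(\ell(t))-b(\ell(u))| .
\]
Let $t'$ be the last zero of $q_1$ in $[0,t]$, so that $\ell(t')=\ell(t)$. If $u\ge t'$, the right side vanishes. Otherwise compare the minimized process at $u$ and at $t'$. As $q_1(u)\ge0=q_1(t')$,
\[
\ell(u,t']\le|g(u,t']|+\tfrac12\ell(u,t']+\Delta_0 .
\]
So either $\ell(u,t']\le4\Delta_0$ or $\ell(u,t']\le4|g(u,t']|$. Let $\mathcal I$ be the family of all intervals $[\ell(u),\ell(u')]$ with $u<u'$ and $0<\ell(u,u']\le4|g(u,u']|$. Writing $b_I$ for the increment of $b$ over $I$, we have shown that
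\begin{equation}\label{eq:I}
\|\phi(X)-\phi(X^\circ)\|\le3\Delta_0+\sup_{I\in\mathcal I}|b_I| .
\end{equation}

Put $\vartheta=F+\Theta_1/n\le2$. Brownian paths on $[0,1]$ have an integrable H\"older norm of order $1/3$. Hence there is a function $\Lambda$ of $(\Bbr,B^\circ)$ with $\bex\Lambda\le K\sqrt n$ and
\[
4|g(u,u']|\le\Lambda\,\vartheta(u,u']^{1/3}\qquad\text{for all }u<u' .
\]
Condition on $(\Bbr,B^\circ)$, which fixes $\mathcal I$ and $\Lambda$. For $j\ge0$ let $\mathcal I_j$ consist of the members of $\mathcal I$ with length in $(2^{-j}\Lambda,2^{1-j}\Lambda]$. These classes exhaust $\mathcal I$.

Disjoint members of $\mathcal I_j$ come from disjoint time intervals, on each of which $\vartheta$ increases by more than $8^{-j}$. A maximal disjoint subfamily therefore has at most $2\cdot8^j$ members. Enlarging these, we obtain at most $2\cdot8^j$ intervals of length $6\cdot2^{-j}\Lambda$ such that every member of $\mathcal I_j$ lies in one of them. Since $\psi$ is $1$-Lipschitz, the Gaussian tail of the oscillation of $B'$ gives
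\[
\bex\Big[\sup_{I\in\mathcal I}|b_I|\Bigm|\Bbr,B^\circ\Big]\le K\sum_{j\ge0}\sqrt{2^{-j}\Lambda(j+1)}\le K\sqrt\Lambda .
\]
Take expectations in \eqref{eq:I}, using $\bex\sqrt\Lambda\le Kn^{1/4}$ and $\bex\Delta_0\le K\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:old}\textup{(ii)}]
In the system \eqref{eq:ex}, $\Theta_1(t)=n(ct\wedge1)$. With $t_0=1/c>1$,
\[
X^\circ(t)=\gamma B^\circ(n)-cn(t-t_0),\qquad t\ge t_0 .
\]
Choose $\delta>0$, independent of $n$, so that $\mathcal E=\{\gamma B^\circ(n)>3\delta\sqrt n\}$ has probability $5/12$. Put $t_i=t_0+i\delta/(c\sqrt n)$. On $\mathcal E$, the process $\phi(X^\circ)$ is affine and larger than $\delta\sqrt n$ on $[t_0,t_2]$.

Suppose that $\mathcal E$ occurs and $\|Q-\phi(X^\circ)\|\le\eta n^{1/4}$. There are no arrivals after time $1$. So for large $n$, the numbers $d_i$ of departures in $(t_{i-1},t_i]$ satisfy
\begin{equation}\label{eq:dd}
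|d_1-d_2|\le4\eta n^{1/4},\qquad\text{and }Q>0\text{ on }[t_0,t_2].
\end{equation}
This event concerns the queue alone, so its probability does not depend on the coupling.

Extend $(V_i)$ to an infinite iid sequence. Condition on $A$ and on the requirements of the services begun by time $t_1$. This determines $d_1$ and $\rho(t_1)$, and the later requirements remain iid. Let $\mathcal N$ be their renewal counting process. By Proposition~\ref{prop:res}, with probability tending to one,
\[
y:=\mu\delta\sqrt n-\rho(t_1)\ge\mu\delta\sqrt n/2 .
\]
In that case $d_2=1+\mathcal N(y)$ on the event \eqref{eq:dd}. By the renewal central limit theorem, $\mathcal N(y)$ is asymptotically normal with standard deviation $\gamma\sqrt{y/\mu}\ge\gamma\sqrt{\delta/2}\,n^{1/4}$. The convergence of distribution functions is uniform. Hence \eqref{eq:dd} has probability at most $8\eta/(\gamma\sqrt{\pi\delta})+o(1)$. For small $\eta$ and large $n$ this is at most $1/12$. The error therefore exceeds $\eta n^{1/4}$ with probability at least $5/12-1/12=1/3$.
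\end{proof}

\subsection{Arbitrary Gaussian approximations}
As in the classical Erd\H os--R\'enyi argument for the optimality of the KMT rate, we examine increments over intervals with about $\log n$ arrivals. The queue has large upward bursts on this scale but no comparable downward ones. A Gaussian process is symmetric about its mean and cannot reproduce this.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $\mu=1$, and let $\alpha=\nu([1,\infty))>0$. Put $l=\ep\log n$, with $\ep$ chosen below. Place $\lfloor n/(2l)\rfloor$ consecutive intervals of length $l/n$ in $[1/2,1]$. We claim that, for suitable $\ep$ and $c_0$, the following hold with probability tending to one.
\begin{itemize}
\item[(a)] Some interval receives at least $21l$ customers whose requirements are at least $1$.
\item[(b)] No interval contains more than $l$ departures.
\item[(c)] Both $Z$ and $Q$ are at least $n/4$ on $[1/2,1]$.
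\end{itemize}

The counts in (a) are cells of a multinomial vector, each with law $\mathrm{Bin}(n,\alpha l/n)$. For large $n$, a given count equals $\lceil21l\rceil$ with probability at least $(\alpha/22)^{22l}e^{-2l}$. Choose $\ep$ so that this is at least $n^{-1/2}$. The expected number of intervals as in (a) then tends to infinity. The corresponding events are pairwise negatively correlated, since each count is stochastically decreasing in any other. Chebyshev's inequality gives (a).

If (b) fails, some $\lfloor l\rfloor$ consecutive requirements total at most $cl$. This has probability at most $ne^l(\bex e^{-V_1/c})^{\lfloor l\rfloor}$. Since $V_1>0$, we can choose $c_0\le1/8$ with $\bex e^{-V_1/c_0}\le e^{-1-2/\ep}$, and the bound then tends to zero. Finally, (c) follows from the law of large numbers, as at most $n/8$ units of work are done by time $1$.

Let $\xi_i$ be the increment over the $i$th interval of the process under consideration, namely $A$, $W$, $Z$ or $Q$. On (a) and (b),
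\begin{equation}\label{eq:skew}
\min_i\xi_i\ge-l,\qquad\max_i\xi_i\ge20l .
\end{equation}
Also $\bex\xi_i^+\le l$, so $\bp(\xi_i>8l)\le1/8$.

Suppose the approximation error is at most $l/4$ with probability greater than $3/4$. Let $y_i$ be the increments of $Y$ over the same intervals. Then $\max_i|y_i-\xi_i|\le l/2$ with probability at least $3/4-o(1)$. For $Z$ and $Q$ this uses (c): the process $\phi(Y)$ stays away from zero on $[1/2,1]$, so it has the same increments there as $Y$.

It follows that $\bp(y_i\le8.5l)\ge5/8-o(1)>1/2$. As $y_i$ is Gaussian, $\bex y_i\le8.5l$ for every $i$. By \eqref{eq:skew}, $\min_iy_i\ge-1.5l$ with probability at least $3/4-o(1)$. The vectors $(y_i)$ and $(2\bex y_i-y_i)$ have the same law, so $\max_iy_i\le18.5l$ with probability at least $3/4-o(1)$. Thus $\max_i\xi_i\le19l$ with probability at least $1/2-o(1)$. This contradicts \eqref{eq:skew} for large $n$. None of the $o(1)$ terms depends on $Y$, and the theorem follows.
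\end{proof}

\begin{remark}
The term $Ks$ cannot be dropped from Theorem~\ref{thm:Q}. Assume (E), and take $m=1$, $F(t)=t\wedge1$ and $C_j(t)=2\mu nt/s$ with $s\le n$. Then $q_2=0$, so $\|\phi(X)\|$ is a remainder by Lemma~\ref{lem:env}. Every customer who arrives by time $s/(2n)$ with requirement at least $\mu$ is still present at that time. The number of such customers is binomial with mean $\nu([\mu,\infty))\,s/2$. So the error of $\phi(X)$ is of order $s$ when $s/\log n\to\infty$.
\end{remark}

\section{Commentary and Conclusions}\label{sec:end}

Under an exponential moment, the workload and the queue length of a single-server transitory queue can be approximated by reflected Gaussian processes with error of order $\log n$. In general no smaller order is possible. The fluid busy time is too coarse a clock for the queue length at this accuracy, and doubling the fluid input repairs it. The approximating process remains explicit, and no regularity of the arrival distribution is needed.

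The multi-server theorem has two limitations. Its constants depend on the number of distinct service laws. Also, the error is small relative to the diffusion scale $\sqrt n$ only when $s=o(\sqrt n)$. It thus answers the question of \cite{CH} for a fixed number of non-identical servers, and allows that number to grow, but it does not cover the many-server regime in which $s$ is proportional to $n$.

\end{document}
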